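\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\phi{\varphi}

\title{A Short Proof of the Composite and Stochastic SDBPG Bounds\\ by Averaging the Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
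\maketitle

\begin{abstract}
The smoothed decentralized Bregman proximal-gradient (SDBPG) method minimizes a sum of relatively smooth losses and convex regularizers over a network. Xu, Jin, Wang, and Zeng bounded its squared best-iterate proximal residual after $T$ iterations by $O(T^{-1})$ plus multiples of the time averages of two nonsmooth defects and of the oracle variance. Their proof needs a Lyapunov sequence that is bounded below, a property they either assume or derive from bounds on the multipliers. We give a shorter proof that needs neither bound. If the ordinary Lagrangian is evaluated just after each dual update, its multiplier term has nonnegative partial sums. Averaging the descent inequality over all horizons up to $T$ therefore removes that term. One argument then gives the smooth, composite, and stochastic theorems on the whole of their admissible parameter regions, without the lower-bound hypothesis.
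\end{abstract}

\section{Introduction}
In decentralized optimization, agents minimize the sum of their private objectives while exchanging information only along the edges of a graph. SDBPG \citep{pu2024smoothed} does this with a multiplier update on each edge, a Bregman proximal-gradient step at each node, and a smoothed reference point that trails each primal variable. Xu, Jin, Wang, and Zeng \citep{xu2026} added node-specific nonsmooth regularizers and stochastic gradients. Their main result \citep[Theorem~5.7]{xu2026} states that a localized trajectory with admissible parameters satisfies
\begin{equation}\label{eq:target}
\min_{1\le t\le T}\mathcal G_t^2\le\frac{\Delta+C\sum_{t=1}^T(\eta_t+\zeta_t)}{T},
\end{equation}
where $\mathcal G_t$ is the proximal residual and $\eta_t,\zeta_t$ are defects caused by the regularizers. They also prove smooth and stochastic counterparts.

The obstacle to a direct descent proof is the pairing of the multiplier $y$ with the consensus violation $s$. This term has no sign, and compactness of the primal trajectory does not by itself bound it. The analysis in \citep{xu2026} therefore requires a uniform lower bound on a Lyapunov sequence. The bound is proved in the smooth case, assumed in the other two, and then verified under further conditions on the subgradients and the noise.

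A best-iterate estimate needs a lower bound only \emph{on average}, and the dual update supplies one. Since $y^{n+1}=\alpha(s^0+\dots+s^n)$,
\begin{equation}\label{eq:positive}
\sum_{n=0}^T\langle y^{n+1},s^n\rangle
=\frac\alpha2\Big\|\sum_{n=0}^Ts^n\Big\|^2+\frac\alpha2\sum_{n=0}^T\|s^n\|^2\ge0 .
\end{equation}
We build the proof on this identity. The contributions are:
\begin{enumerate}[leftmargin=2em]
\item \emph{Averaging in place of lower boundedness.} We telescope the ordinary Lagrangian up to each $n\le T$ and average over $n$. By \eqref{eq:positive}, no uniform bound on the multipliers, the subgradients, or a Lyapunov sequence is needed.
\item \emph{One error quantity for both residuals.} All points involved in one iteration lie within $O(\sqrt{m_t})$ of each other, where $m_t$ is the quantity controlled by descent. This bounds the lifted and proximal residuals together. The smoothing mismatch is not tracked, and no subdifferential sum rule is used at the proximal point.
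\item \emph{One proof for three settings.} The smooth, composite, and stochastic theorems of \citep{xu2026} are special cases of Theorem~\ref{thm:main}. Its proof is self-contained.
\end{enumerate}

\section{Related Work}
The argument draws on smoothed primal--dual methods, multiplier estimates for nonconvex problems, and Bregman geometry.

\paragraph{Smoothed primal--dual methods.}
Zhang and Luo \citep{zhang2020} stabilized an augmented Lagrangian method with a smoothed reference. Their Lemma~3.1 follows the Lagrangian through the three updates one at a time, as we do. Pu et al.\ \citep{pu2024smoothed} introduced smooth SDBPG; according to \citep{xu2026}, that paper omits the full proof. The only proof of \eqref{eq:target} known to us is the one in \citep{xu2026}. We take the defects and residuals from there. We also keep, and reprove, three of its ingredients: descent in the primal and smoothing steps, control of consensus by step lengths, and strong convexity applied at the network average. The coefficients of the first two enter the hypotheses of \eqref{eq:target}.

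\paragraph{Multiplier estimates.}
Subtracting consecutive optimality conditions to bound a dual increment is standard; see Hong \citep[Lemma~3.1]{hong2016} and \citep{hong2017}. The closest precedent for our averaging step is \citep[Lemma~3.5]{hong2016}. There, the identity behind \eqref{eq:positive} bounds the partial sums of a potential from below, and monotonicity of the potential then gives a pointwise lower bound. With defects and noise, monotonicity is unavailable. We skip the pointwise bound and read the rate directly from the partial sums.

\paragraph{Bregman geometry.}
We use the three-point identity of Chen and Teboulle \citep{chen1993} and the descent argument for relatively smooth functions \citep{bauschke2017,lu2018,bolte2018}. That two-sided quadratic bounds force a locally Lipschitz gradient is classical \citep[13.34]{rockafellar1998}; we include a direct proof.

Table~\ref{tab:comparison} lists the differences from the proof in \citep{xu2026}.

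\begin{table}[!htbp]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
& \textbf{Xu et al.\ \citep{xu2026}} & \textbf{This paper}\\
\midrule
Merit function & Lagrangian plus a consensus penalty & Lagrangian\\
\addlinespace
Lower bound & Assumption 4.14, or multiplier bounds (Lemma D.4, Proposition 4.15, Corollaries 4.16--4.17) & Replaced by identity \eqref{eq:positive}\\
\addlinespace
Smoothing step & Own and neighbor references treated separately; mismatch carried through the descent & One inequality for all references; mismatch not carried\\
\addlinespace
Proximal point & Sum rule and monotonicity & Comparison of two function values\\
\addlinespace
Lipschitz gradients & Mollification & Three-point identity\\
\addlinespace
Structure & Three parallel chains of six or seven lemmas, plus local constants & One chain of three lemmas, plus local constants\\
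\bottomrule
\end{tabularx}
\end{table}

\section{Problem Formulation and SDBPG}

\subsection{Consensus Model and Bregman Geometry}
The agents $1,\dots,N$ are the nodes of a connected undirected graph. Their degrees are $d_i$, with minimum $d_{\min}$, maximum $d_{\max}$, and mean $\bar d$. They seek a stationary point of $\sum_i(f_i+r_i)$ in an open convex set $\mathcal C\subseteq\R^d$. The regularizers $r_i$ and the kernel $\phi$ are proper closed convex functions on $\R^d$. The losses $f_i$ and the kernel are $C^1$ on $\mathcal C$.

For differentiable $h$, put $D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. Expanding both sides gives the three-point identity
\begin{equation}\label{eq:three}
D_h(p,v)=D_h(p,u)+D_h(u,v)+\langle\nabla h(u)-\nabla h(v),p-u\rangle .
\end{equation}
Fix $c_0>0$ and $\rho\ge0$. Let $w_{ii}=c_0$, let $w_{ij}=\rho$ for adjacent $i,j$, and let $w_{ij}=0$ otherwise. Given references $z=(z_1,\dots,z_N)$, the local model is
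\[
F_i(u,z)=f_i(u)+\sum_jw_{ij}D_\phi(u,z_j),
\]
and $\nabla F_i$ is its gradient in $u$. Since $D_\phi(\cdot,z_j)-\phi$ is affine,
\begin{equation}\label{eq:model}
D_{F_i(\cdot,z)}=D_{f_i}+(c_0+\rho d_i)D_\phi .
\end{equation}
Orient the edges, and let $\B^\top$ map $x=(x_1,\dots,x_N)$ to the list of edge differences $x_i-x_j$. Then $\sum_i(\B y)_i=0$ for every $y$.

\subsection{Composite and Stochastic Updates}
Fix $\alpha,\lambda,\beta>0$, a point $x^0=z^0$, and $y^0=0$. Writing $s^t=\B^\top x^t$, the method \citep[Algorithm~1]{xu2026} is
\begin{align}
y^{t+1}&=y^t+\alpha s^t,\label{eq:y}\\
x_i^{t+1}&\in\argmin_u\Big\{r_i(u)+\big\langle\nabla F_i(x_i^t,z^t)+(\B y^{t+1})_i+\delta_i^t,\,u-x_i^t\big\rangle+\tfrac1\lambda D_\phi(u,x_i^t)\Big\},\label{eq:x}\\
z_i^{t+1}&=\argmin_u\Big\{\tfrac12\|u-x_i^{t+1}\|^2+\beta D_\phi(u,z_i^t)\Big\}.\label{eq:z}
\end{align}
The random vector $\delta^t$ is the oracle error. The deterministic method has $\delta^t=0$, and for it every expectation below can be dropped. The smooth method also has $r_i\equiv0$.

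\section{Assumptions and Defects}
The hypotheses localize the trajectory and bound the second moment of the noise. We use the notation
\[
\bar x^t=\frac1N\sum_ix_i^t,\qquad S^t=\|s^t\|^2,\qquad
d_x^t=\sum_iD_\phi(x_i^{t+1},x_i^t),\qquad d_z^t=\sum_iD_\phi(z_i^{t+1},z_i^t).
\]
The consensus proximal point is a selected minimizer
\[
u^t\in\argmin_{u\in\mathcal C}\psi_t(u),\qquad \psi_t(u)=\sum_i\big(F_i(u,z^t)+r_i(u)\big).
\]

\subsection{Localized Geometry and Oracle}
\begin{assumption}[Localization and second moments]\label{ass:main}
There are a compact convex set $K$ and an open convex set $U$, with $K\subset U\subseteq\mathcal C$, such that:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The points $x_i^t,z_i^t,u^t$ exist and lie in $K$, and $r_i(x_i^0)<\infty$.
\item The kernel is $C^2$ on $U$, and $D_\phi(u,v)\ge\frac\mu2\|u-v\|^2$ on $U\times U$ for some $\mu>0$.
\item There are constants $L_\pm$ with $-L_-D_\phi\le D_{f_i}\le L_+D_\phi$ on $U\times U$ for all $i$.
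\item There are finite numbers $v_t$ with $\E\|\delta^t\|^2\le v_t$. We write $V_T=\sum_{t=0}^Tv_t$.
\end{enumerate}
\end{assumption}
These conditions are contained in Assumptions~4.1, 4.4, and~4.11 of \citep{xu2026}, with $v_t=\sum_i(\sigma_i^t)^2$.

\begin{lemma}[Lipschitz gradients]\label{lem:lipschitz}
Under Assumption~\ref{ass:main}, $\nabla\phi$ and all $\nabla f_i$ are Lipschitz on $K$.
\end{lemma}

\subsection{Nonsmooth Defects}
The kernel is differentiable at the minimizers in \eqref{eq:x} and \eqref{eq:z}. Hence, for $t\ge1$, there are $\xi_i^t\in\partial r_i(x_i^t)$ with
\begin{align}
g^t+\B y^t+\xi^t+\delta^{t-1}&=0,\label{eq:optx}\\
x_i^t-z_i^t&=\beta\big(\nabla\phi(z_i^t)-\nabla\phi(z_i^{t-1})\big),\label{eq:optz}
\end{align}
where
\[
g_i^t=\nabla F_i(x_i^{t-1},z^{t-1})+\tfrac1\lambda\big(\nabla\phi(x_i^t)-\nabla\phi(x_i^{t-1})\big).
\]

\begin{definition}[Motion and aggregation defects]\label{def:defects}
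Fix any $M_1,M_2,M_3\ge0$ and write $[a]_+=\max\{a,0\}$. For $t\ge1$, set
\begin{align*}
\eta_t&=\Big[\E\|\xi^{t+1}-\xi^t\|^2-M_1\E(d_x^t+d_x^{t-1}+d_z^{t-1})-M_2\E\big(\|\delta^t\|^2+\|\delta^{t-1}\|^2\big)\Big]_+,\\
\zeta_t&=\big[\E J_t^2-M_3\E S^t\big]_+,\qquad\text{where}\quad
J_t=\dist\Big(\sum_i\xi_i^t,\ \sum_i\partial r_i(\bar x^t)\Big).
\end{align*}
\end{definition}
These are the defects $\eta_t^s,\zeta_t^s$ of \citep[Definitions~4.5--4.6]{xu2026}. For $\delta\equiv0$ they are the defects $\eta_t^r,\zeta_t^r$ defined there, and for $r_i\equiv0$ they vanish. A defect may be infinite, in which case any bound containing it is trivial.

\section{Main Theoretical Results}
We first describe the parameter region and then state the bounds. Lemmas~\ref{lem:lipschitz} and~\ref{lem:consensus} are proved in Appendix~\ref{app:aux}, and the theorem is proved in Appendix~\ref{app:main}.

\subsection{Admissible Parameters}
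\begin{lemma}[Consensus constants]\label{lem:consensus}
Under Assumption~\ref{ass:main}, there are $\Gamma^+,\Gamma^-,\Gamma_z,\Gamma_0\ge0$ such that, for all $t\ge1$,
\begin{equation}\label{eq:consensus}
\alpha^2\,\E S^t\le\E\big(\Gamma^+d_x^t+\Gamma^-d_x^{t-1}+\Gamma_zd_z^{t-1}\big)+\Gamma_0\nu_t,
\qquad \nu_t:=\eta_t+v_t+v_{t-1}.
\end{equation}
For fixed $K,U,M_1,M_2$, they can be chosen independently of $\alpha$.
\end{lemma}

\begin{definition}[Admissible parameters]\label{def:admissible}
Put
\[
a_x=\frac1\lambda-(L_++c_0+\rho d_{\max}),\qquad a_z=c_0+\rho d_{\min},\qquad \kappa=\alpha+\frac\rho{2\beta}.
\]
The parameters are \emph{admissible} if, for some nonnegative constants satisfying \eqref{eq:consensus} and some $b>0$,
\begin{equation}\label{eq:admissible}
b\alpha^2>\kappa,\qquad a_x>b(\Gamma^++\Gamma^-),\qquad a_z>b\Gamma_z .
\end{equation}
\end{definition}
Any constants satisfying \eqref{eq:consensus} are allowed, including smaller ones than our proof of Lemma~\ref{lem:consensus} produces. If $a_x>0$ and the constants are held fixed, $b=2\kappa/\alpha^2$ satisfies \eqref{eq:admissible} for all large $\alpha$.

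\subsection{Residual Bounds}
With $\nabla f(x)=(\nabla f_i(x_i))_i$ and $\partial r(x)=\prod_i\partial r_i(x_i)$, the proximal and lifted residuals are
\[
\mathcal G_t=\max_i\|z_i^t-u^t\|,\qquad
\mathcal R_t^2=\dist^2\big(0,\nabla f(x^t)+\B y^t+\partial r(x^t)\big)+S^t .
\]

\begin{theorem}[Smooth, composite, and stochastic SDBPG]\label{thm:main}
Let Assumption~\ref{ass:main} hold with admissible parameters. There is $C<\infty$, independent of $T$, such that for every $T\ge1$,
\begin{equation}\label{eq:lifted}
\E\min_{1\le t\le T}\mathcal R_t^2\le\frac CT\Big(1+V_T+\sum_{t=1}^T\eta_t\Big).
\end{equation}
If also $c_0+\rho\bar d>L_-$, then $C$ can be chosen so that
\begin{equation}\label{eq:proximal}
\E\min_{1\le t\le T}\mathcal G_t^2\le\frac CT\Big(1+V_T+\sum_{t=1}^T(\eta_t+\zeta_t)\Big).
\end{equation}
\end{theorem}

\begin{remark}[The theorems of Xu et al.\ as special cases]\label{rem:special}
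The parameter regions in \citep[Lemmas~5.3, 5.6, and~5.10]{xu2026} are stated through constants whose defining property is \eqref{eq:consensus}, with $\Gamma_0$ the largest coefficient of a defect or variance term. They set $b=(\tau+\rho/\beta)/\alpha^2$ with $\tau>\alpha$, so $b\alpha^2>\kappa$. They then require the last two inequalities in \eqref{eq:admissible}, with $a_x$ replaced by a smaller number in the stochastic case. All these parameters are therefore admissible here.

With $\delta\equiv0$ and $v_t=0$, \eqref{eq:proximal} is \eqref{eq:target}, their Theorem~5.7. If also $r_i\equiv0$, it is their Theorem~5.4. With noise, \eqref{eq:lifted} and \eqref{eq:proximal} are their Theorem~5.11 and Corollary~5.13. Their Lyapunov lower bound, sum-rule qualification, and unbiasedness condition are not needed.
\end{remark}

\begin{corollary}[Summable defects and variance]\label{cor:summable}
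In Theorem~\ref{thm:main}, if $\sum_t(v_t+\eta_t)<\infty$, then $\sum_t\E\mathcal R_t^2<\infty$. If also $c_0+\rho\bar d>L_-$ and $\sum_t\zeta_t<\infty$, then $\sum_t\E\mathcal G_t^2<\infty$. In each case the residual tends to zero in mean square and almost surely.
\end{corollary}

\section{Conclusion}
The residual bounds for SDBPG follow from the ordinary Lagrangian once its descent inequality is averaged over the horizon. Averaging removes the multiplier term, so the smooth, composite, and stochastic cases need no lower-bound arguments and can be proved together. As in \citep{xu2026}, compact localization is a hypothesis on the trajectory; we do not claim that admissible parameters imply it. Conditions that make the defects summable are a separate matter, treated in Section~4 of that paper.

\appendix

\section{Auxiliary Proofs}\label{app:aux}
These two proofs supply the constants used in the statements.

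\begin{proof}[Proof of Lemma~\ref{lem:lipschitz}]
Choose $\epsilon_0>0$ so that the compact convex set $Q=\{u:\dist(u,K)\le\epsilon_0\}$ lies in $U$. The Hessian of $\phi$ is bounded on $Q$. Hence $\nabla\phi$ is Lipschitz there, and Assumption~\ref{ass:main}(c) gives $|D_{f_i}(u,v)|\le\ell\|u-v\|^2$ on $Q\times Q$ for some $\ell$. If $u,v\in K$ and $\|h\|=\|u-v\|\le\epsilon_0$, then \eqref{eq:three} gives
\[
\langle\nabla f_i(u)-\nabla f_i(v),h\rangle
=D_{f_i}(u+h,v)-D_{f_i}(u+h,u)-D_{f_i}(u,v)\le6\ell\|u-v\|^2 .
\]
Maximizing over $h$ yields $\|\nabla f_i(u)-\nabla f_i(v)\|\le6\ell\|u-v\|$. For arbitrary $u,v\in K$, subdivide the segment between them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:consensus}]
Subtract \eqref{eq:optx} at time $t$ from \eqref{eq:optx} at time $t+1$:
\[
-\alpha\B s^t=(g^{t+1}-g^t)+(\xi^{t+1}-\xi^t)+(\delta^t-\delta^{t-1}).
\]
The map $\B$ is injective on the range of $\B^\top$, so $\|\B s^t\|^2\ge\sigma^2S^t$ for a graph constant $\sigma>0$. By Lemma~\ref{lem:lipschitz}, $g^t$ is a fixed Lipschitz function of $(x^t,x^{t-1},z^{t-1})\in K^{3N}$, with a constant $L_g$ that does not involve $\alpha$. Therefore
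\[
\tfrac13\alpha^2\sigma^2S^t\le\frac{2L_g^2}\mu\big(d_x^t+d_x^{t-1}+d_z^{t-1}\big)+\|\xi^{t+1}-\xi^t\|^2+2\|\delta^t\|^2+2\|\delta^{t-1}\|^2 .
\]
Take expectations and use the definition of $\eta_t$. This gives \eqref{eq:consensus} with $\Gamma^\pm=\Gamma_z=3(2L_g^2/\mu+M_1)/\sigma^2$ and $\Gamma_0=3(M_2+2)/\sigma^2$.
\end{proof}

\section{Proof of SDBPG Convergence}\label{app:main}
The proof bounds a weighted sum of
\[
m_t=d_x^{t-1}+d_z^{t-1}+S^t,\qquad t\ge1,
\]
and then bounds both residuals by $m_t$. The weights are $\theta_t=1-t/(T+1)$, so $\sum_{t=1}^T\theta_t=T/2$. The hypotheses of Theorem~\ref{thm:main} are in force. Constants implied by $\lesssim$ and $O(\cdot)$ are nonrandom and independent of $t$ and $T$.

\begin{lemma}[Averaged descent]\label{lem:descent}
For every $T\ge1$, we have $\sum_{t=1}^T\theta_t\,\E m_t\lesssim1+\sum_{t=1}^T\nu_t$.
\end{lemma}

\begin{proof}
Let $2\varepsilon>0$ be the smallest of the three gaps in \eqref{eq:admissible}. Consider the Lagrangian just after the dual update,
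\[
\Lambda^t=\sum_i\big(F_i(x_i^t,z^t)+r_i(x_i^t)\big)+\langle y^{t+1},\B^\top x^t\rangle .
\]
We pass from $\Lambda^t$ to $\Lambda^{t+1}$ by advancing $x$, then $z$, then $y$.

\emph{Primal step.} Comparing the minimizer in \eqref{eq:x} with $u=x_i^t$ gives
\[
r_i(x_i^{t+1})-r_i(x_i^t)+\big\langle\nabla F_i(x_i^t,z^t)+(\B y^{t+1})_i+\delta_i^t,\,x_i^{t+1}-x_i^t\big\rangle\le-\tfrac1\lambda D_\phi(x_i^{t+1},x_i^t).
\]
By \eqref{eq:model}, the linearization error of $F_i$ is at most $(L_++c_0+\rho d_{\max})D_\phi(x_i^{t+1},x_i^t)$. So the Lagrangian changes by at most
\[
-a_xd_x^t-\langle\delta^t,x^{t+1}-x^t\rangle\le-(a_x-\varepsilon)d_x^t+\frac{\|\delta^t\|^2}{2\varepsilon\mu},
\]
where we used Young's inequality and Assumption~\ref{ass:main}(b).

\emph{Smoothing step.} For all $i,j$, equations \eqref{eq:three} and \eqref{eq:optz} and the inequality $-4\langle p,q\rangle\le\|p-q\|^2$ give
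\begin{align*}
D_\phi(x_i^{t+1},z_j^{t+1})-D_\phi(x_i^{t+1},z_j^t)
&=-D_\phi(z_j^{t+1},z_j^t)-\tfrac1\beta\langle x_j^{t+1}-z_j^{t+1},\,x_i^{t+1}-z_j^{t+1}\rangle\\
&\le-D_\phi(z_j^{t+1},z_j^t)+\tfrac1{4\beta}\|x_i^{t+1}-x_j^{t+1}\|^2 .
\end{align*}
Sum with the weights $w_{ij}$. Each edge occurs twice, so the change is at most $-a_zd_z^t+\frac\rho{2\beta}S^{t+1}$.

\emph{Dual step.} Replacing $y^{t+1}$ by $y^{t+2}$ adds exactly $\alpha S^{t+1}$.

\emph{Summation.} Fix $0\le n\le T$ and add these changes over $0\le t<n$. The number $H_*=\sum_i\min_K(f_i+r_i)$ is finite by lower semicontinuity, and $\Lambda^n\ge H_*+\langle y^{n+1},s^n\rangle$. Hence
\begin{equation}\label{eq:sum1}
\langle y^{n+1},s^n\rangle+\sum_{t=1}^n\Big[(a_x-\varepsilon)d_x^{t-1}+a_zd_z^{t-1}-\kappa S^t\Big]
\le\Lambda^0-H_*+\sum_{t=1}^n\frac{\|\delta^{t-1}\|^2}{2\varepsilon\mu}.
\end{equation}
For fixed $n$, each term on the left is a bounded random variable. Since $d_x^n\le D_*:=N\max_{K\times K}D_\phi$, summing \eqref{eq:consensus} gives
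\begin{equation}\label{eq:sum2}
\sum_{t=1}^n\E\Big[\alpha^2S^t-(\Gamma^++\Gamma^-)d_x^{t-1}-\Gamma_zd_z^{t-1}\Big]\le\Gamma^+D_*+\Gamma_0\sum_{t=1}^n\nu_t .
\end{equation}
Add $b$ times \eqref{eq:sum2} to the expectation of \eqref{eq:sum1}. By \eqref{eq:admissible}, each of $d_x^{t-1},d_z^{t-1},S^t$ then has coefficient at least $\varepsilon$, so
\[
\E\langle y^{n+1},s^n\rangle+\varepsilon\sum_{t=1}^n\E m_t
\le A_T:=\Lambda^0-H_*+b\Gamma^+D_*+\Big(b\Gamma_0+\frac1{2\varepsilon\mu}\Big)\sum_{t=1}^T\nu_t .
\]

\emph{Averaging.} Average this inequality over $n=0,\dots,T$. The first term has a nonnegative average by \eqref{eq:positive}, and $m_t$ occurs for $T+1-t$ values of $n$. Thus $\varepsilon\sum_{t=1}^T\theta_t\,\E m_t\le A_T$.
\end{proof}

Both residuals are now read from \eqref{eq:optx}, the lifted one node by node and the proximal one after summing over the nodes.

\begin{lemma}[Residuals]\label{lem:residual}
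For $t\ge1$, we have $\mathcal R_t^2\lesssim m_t+\|\delta^{t-1}\|^2$. If $c_0+\rho\bar d>L_-$, then also $\mathcal G_t^2\lesssim m_t+\|\delta^{t-1}\|^2+J_t^2$.
\end{lemma}

\begin{proof}
The points $\bar x^t$ and $x_i^{t-1},x_i^t,z_i^{t-1},z_i^t$, for $1\le i\le N$, all lie within $O(\sqrt{m_t})$ of each other. Indeed, connectivity bounds $x_i^t-x_j^t$, and hence $x_i^t-\bar x^t$, by $O(\sqrt{S^t})$. Assumption~\ref{ass:main}(b) bounds $x_i^t-x_i^{t-1}$ and $z_i^t-z_i^{t-1}$. Then \eqref{eq:optz} and Lemma~\ref{lem:lipschitz} bound $x_i^t-z_i^t$.

Each of $g_i^t$, $\nabla f_i(x_i^t)$, and $\nabla F_i(\bar x^t,z^t)$ equals $\nabla f_i$ at one of these points plus a fixed combination of differences of $\nabla\phi$ between them. So Lemma~\ref{lem:lipschitz} gives
\begin{equation}\label{eq:close}
\|\nabla f_i(x_i^t)-g_i^t\|+\|\nabla F_i(\bar x^t,z^t)-g_i^t\|\lesssim\sqrt{m_t}.
\end{equation}
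By \eqref{eq:optx}, $\nabla f(x^t)+\B y^t+\xi^t=\nabla f(x^t)-g^t-\delta^{t-1}$. This proves the first claim.

For the second, we may assume $J_t<\infty$. Take any $\bar\xi\in\sum_i\partial r_i(\bar x^t)$ and put $p=\sum_i\nabla F_i(\bar x^t,z^t)+\bar\xi$. Let $\gamma=N\mu(c_0+\rho\bar d-L_-)/2>0$. Minimality of $u^t$, convexity of the $r_i$, and \eqref{eq:model} give
\[
0\ge\psi_t(u^t)-\psi_t(\bar x^t)\ge\langle p,u^t-\bar x^t\rangle+\gamma\|u^t-\bar x^t\|^2,
\]
so $\|u^t-\bar x^t\|\le\|p\|/\gamma$. Summing \eqref{eq:optx} over the nodes eliminates $\B y^t$ and shows that
\[
p=\sum_i\big(\nabla F_i(\bar x^t,z^t)-g_i^t-\delta_i^{t-1}\big)+\Big(\bar\xi-\sum_i\xi_i^t\Big).
\]
Using \eqref{eq:close} and taking the infimum over $\bar\xi$, we get $\|u^t-\bar x^t\|\lesssim\sqrt{m_t}+\|\delta^{t-1}\|+J_t$. Since $\|z_i^t-\bar x^t\|\lesssim\sqrt{m_t}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:summable}]
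By definition, $\E J_t^2\le M_3\E m_t+\zeta_t$ and $\sum_{t=1}^T\nu_t\le2V_T+\sum_{t=1}^T\eta_t$. Lemmas~\ref{lem:descent} and~\ref{lem:residual} therefore give
\[
\sum_{t=1}^T\theta_t\,\E\mathcal R_t^2\lesssim1+V_T+\sum_{t=1}^T\eta_t,
\qquad
\sum_{t=1}^T\theta_t\,\E\mathcal G_t^2\lesssim1+V_T+\sum_{t=1}^T(\eta_t+\zeta_t),
\]
the second when $c_0+\rho\bar d>L_-$. A minimum is at most a weighted mean, so dividing by $\sum_t\theta_t=T/2$ proves the theorem. For the corollary, let $T\to\infty$. Each $\theta_t$ increases to $1$ while the right sides stay bounded, and monotone convergence applies.
\end{proof}

\end{document}
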